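# Kernel density estimation at the i.i.d. speed, up to one random factor, for maps with positive Lyapunov exponents

Claude

*Autonomous unpublished manuscript*

**Résumé**

Soit $T$ une application $C^{1+\alpha}$ d'un intervalle compact ou d'une variété fermée de dimension $d$, préservant une probabilité ergodique de densité $f$ dont tous les exposants de Lyapunov sont strictement positifs. Aucune hypothèse n'est faite sur le mélange ni sur les points critiques. On construit un ouvert de probabilité un et des variables aléatoires $\xi_n\to1$, ne dépendant pas de $x$, tels que l'estimateur de Parzen-Rosenblatt, pour la fenêtre usuelle, vérifie $\mathbb E(f_n(x)-\xi_nf(x))^2=O(n^{-4/(d+4)})$ en tout point de cet ouvert au voisinage duquel $f$ est $C^2$. On obtient aussi la vitesse uniforme locale du cas i.i.d. et, en presque tous ces points, sa loi limite. Un exemple affine par morceaux montre que, sans le facteur $\xi_n$, la convergence peut être arbitrairement lente.

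**Abstract**

Let $T$ be a $C^{1+\alpha}$ map of a compact interval or of a closed $d$-dimensional manifold, preserving an ergodic probability with density $f$ whose Lyapunov exponents are all positive. Nothing is assumed about mixing or about critical points, and mild singularities are allowed. We construct an open set of probability one and random variables $\xi_n\to1$, not depending on $x$, such that the Parzen-Rosenblatt estimator with the usual bandwidth satisfies $\mathbb E(f_n(x)-\xi_nf(x))^2=O(n^{-4/(d+4)})$ at every point of this set near which $f$ is $C^2$. We also obtain the locally uniform almost sure rate of the i.i.d. case and, at almost all of these points, its Gaussian limit and exact constant. A piecewise affine example shows that, without the factor $\xi_n$, convergence can be arbitrarily slow. The proofs rest on a bound for the Poisson equation of the transfer operator and on a Bernstein inequality, both valid for suitably centred and localized observables of every such system.

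MOTS-CLÉS : Estimation de densité, Exposants de Lyapunov, Équation de Poisson, Inégalité de Bernstein, Chaos.

KEYWORDS : Density estimation, Lyapunov exponents, Poisson equation, Bernstein inequality, Chaos.

## 1 Introduction

Consider a map $T$ of a $d$-dimensional state space $M$ with volume $\lambda$, and an ergodic invariant probability $\mu=f\lambda$. If $X_0$ has law $\mu$, the states $X_t=T^tX_0$ form a stationary process whose only randomness lies in its first term. The ergodic theorem shows that a typical trajectory determines $\mu$. To recover the density from $n$ states, one commonly uses the Parzen-Rosenblatt estimator [15, 18]
$$f_n(x)=\frac1{n\lambda(B(x,h))}\sum_{t=0}^{n-1}\mathbb I_{B(x,h)}(X_t),\tag{1.1}$$
where $B(x,h)$ is the open ball of radius $h=h_n$. For independent data and a $C^2$ density, the best choice of $h$ gives a mean quadratic error of order $n^{-4/(d+4)}$. We ask how much of this remains true for data from an unspecified chaotic system.

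In dimension one, Bosq [1] gave conditions for the rate $(\log n/n)^{4/5}$. Lardjane [11], whose paper is our starting point, reached $n^{-4/5}$ for conjugates of the maps $x\mapsto rx \bmod 1$. His argument bounds the summed correlations of an interval $B$ by a multiple of $\mu(B)$. Uniformly expanding maps are treated by Prieur [16] and by Ragache and Wintenberger [17]. Some nonuniformly hyperbolic maps with fast mixing are treated by Chazottes, Collet and Schmitt [2], and geometrically $\mathcal C$-mixing systems by Hang, Steinwart, Feng and Suykens [8]. Dedecker and Prieur [4] and Dedecker and Merlevède [3] obtain the i.i.d. integrated quadratic rate when certain dependence coefficients are summable, and slower bounds otherwise.

All these rates depend on quantitative information about mixing. The usual criterion for chaos, positivity of the Lyapunov exponents, provides no such information. A trajectory may be held up for very long periods in some part of the state space.

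We show that, to the accuracy of the i.i.d. theory, such delays only multiply the estimator by one random number. Assume that $T$ is $C^{1+\alpha}$ and that all Lyapunov exponents of $\mu$ are positive. We construct an open set $O$ with $\mu(O)=1$ and bounded random variables $\xi_n\to1$ such that, for $h=cn^{-1/(d+4)}$,
$$\mathbb E\big(f_n(x)-\xi_nf(x)\big)^2=O(n^{-4/(d+4)})\tag{1.2}$$
at every $x\in O$ near which $f$ is $C^2$. The map may have neutral periodic orbits and infinitely many critical points, possibly flat. It need not be mixing. If $d=1$ and $T$ has no singularities, (1.2) holds at all but finitely many of the points near which $f$ is $C^2$.

On the part of $O$ where $f$ is $C^2$, we also prove the following.

- On compact subsets, the uniform almost sure rate is the i.i.d. one, with no additional logarithm (theorem 4.1).
- At almost every point, the limit law and the constant in (1.2) are the i.i.d. ones (theorem 4.2).
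- The uncorrected estimator has the i.i.d. quadratic rate if and only if the frequency of visits to one fixed ball has that rate (corollary 4.1).
- If one records only the visits to such a ball, the conditional density is estimated as from independent data, with no random factor (theorem 4.3).

The main step is theorem 3.1. It says that the Poisson equation of the transfer operator has a bounded solution for all centred data $G/f$ with $G$ regular and compactly supported in $O$. It requires no regularity of $f$.

This theorem has two antecedents. For Harris chains, bounded solutions come from Neveu's theory of special functions [14], and Karlsen and Tjøstheim [9] normalize kernel estimators by an occupation time. Our transition probabilities are singular with respect to $\mu$, so that theory does not apply. In dynamics, Gouëzel [7], building on Sarig [20], showed that centred observables supported in an inducing set have summable correlations even when mixing is slow. He needs a Markov first return map with good distortion and return-time tails $O(n^{-a})$, $a>1$. For a general interval map of our class, the known induced Markov maps [5] need not be first returns, and their return time is only known to be integrable. This gives no second moment for the number of visits to a window during an excursion. We therefore avoid inducing, and combine the inverse branches of Pesin theory [12, 19] with a maximum principle.

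Our benchmark throughout is the kernel estimator for independent data. We make no minimax claim about procedures that use the relation $X_{t+1}=TX_t$, and we do not treat systems with negative exponents.

## 2 Preliminary results

Let $M$ be a smooth compact connected Riemannian manifold without boundary. An interval map is regarded as a circle map, by placing the interval in a longer circle and extending the map. We write $\lambda(G)=\int G\,d\lambda$ and $\operatorname{osc}_AG=\sup_AG-\inf_AG$.

Denote by $\mathcal E$ the class of systems $(M,\mu,T)$, with $T$ Borel and $\mu=f\lambda$ an ergodic invariant probability, that satisfy the two conditions below.

**(E1)** There are $\alpha\in(0,1]$, $\kappa\ge1$ and a closed set $\mathcal D$, possibly empty, outside which $T$ is $C^1$. With $\rho=\min(1,\operatorname{dist}(\cdot,\mathcal D))$, we have $\int|\log\rho|\,d\mu<\infty$. For $z\notin\mathcal D$, the norm and the $\alpha$-Hölder constant of $DT$ on $B(z,\rho(z)/2)$ are at most $\kappa\rho(z)^{-\kappa}$.

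**(E2)** For $\mu$-almost every $z$, all $D_zT^n$ are invertible and $\lim_n n^{-1}\log\|(D_zT^n)^{-1}\|<0$.

Every $C^{1+\alpha}$ map satisfies (E1) with $\mathcal D=\emptyset$. In particular, critical points need not belong to $\mathcal D$. Condition (E2) says that all Lyapunov exponents are positive. **From now on the system belongs to $\mathcal E$.**

Call $z$ *regular* if $z\notin\mathcal D$ and $\det D_zT\neq0$, and then put $j(z)=|\det D_zT|^{-1}$. Define
$$Lv(y)=\sum_{z\text{ regular},\ Tz=y}j(z)v(z),\qquad Pu=\frac{L(fu)}f .$$
Then $Lf=f$ almost everywhere. The operator $P$ is positive on $L^\infty(\mu)$, satisfies $P1=1$, and
$$\int Pu\cdot v\,d\mu=\int u\cdot v\circ T\,d\mu.\tag{2.1}$$
If $u$ is bounded and $Pu=u$, then (2.1) gives $\int(u-u\circ T)^2d\mu=0$, so $u$ is constant.

Let $U$ be an open ball of diameter less than 1. An *inverse branch of length $k$* on $U$ is a $C^1$ map $\varphi:U\to M$ with $T^k\circ\varphi=\mathrm{id}$, such that the maps $\varphi_i=T^{k-i}\circ\varphi$, $1\le i\le k$, take only regular points as values. Its Jacobian is $J\varphi=\prod_{i=1}^kj\circ\varphi_i$. Since $U$ is connected, distinct branches of the same length have disjoint open images.

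Given $\theta\in(0,1)$ and $\eta>0$, let $\Gamma_k=\Gamma_k(U,\eta)$ be the set of branches of length $k$ such that
$$\operatorname{diam}\varphi_i(U)<\theta^i\quad(1\le i\le k),\qquad\sum_{i=1}^k\operatorname{osc}_{\varphi_i(U)}\log j\le\eta .$$
Thus $\Gamma_0=\{\mathrm{id}\}$. Let $(Y_k)_{k\ge0}$ be the backward trajectory in the natural extension. It is a stationary ergodic process with marginal $\mu$, and $TY_{k+1}=Y_k$. Let $E(U,\eta)$ be the event that $Y_k\in\bigcup_{\varphi\in\Gamma_k}\varphi(U)$ for all $k\geq0$.

The first lemma is a form of the classical unstable manifold theorem [12, 19]. We include a proof because no assumption is made on the critical set.

**Lemma 2.1** *There is $\theta\in(0,1)$ such that, almost surely, for each $\eta>0$ the event $E(U,\eta)$ occurs for all sufficiently small balls $U$ containing $Y_0$.*

**Proof.** By (E1), $\log^+\|DT\|$ is integrable. By (E2) and the ergodic theorem, $\int\log|\det DT|\,d\mu>0$, so $\log|\det DT|$ is integrable. Hence $a=\max(2,1/\rho,\|DT^{-1}\|)$ has an integrable logarithm, and $a(Y_k)=e^{o(k)}$ almost surely.

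By (E1) and the inverse function theorem, there is a constant $p$ with the following property. For regular $z$, there is a branch of length one on $B(Tz,a(z)^{-p})$ sending $Tz$ to $z$. The norm of its derivative, and the $\alpha$-Hölder constants of its derivative and of its logarithmic Jacobian, are at most $a(z)^p$.

By the subadditive ergodic theorem, we can fix $N$ such that $b(z)=\log\|(D_zT^N)^{-1}\|$ has integral $-4c<0$. The limits of $m^{-1}\sum_{l=1}^mb(Y_{i+lN})$, for $0\le i<N$, exist almost surely and have average $-4c$. Choose $i$ for which the limit is at most $-4c$.

Consider the branch of length $N$ sending $Y_{i+(l-1)N}$ to $Y_{i+lN}$. On a ball of radius $e^{-o(l)}$ it is defined and its derivative has norm at most $\exp(b(Y_{i+lN})+c)$. The product of these bounds over $l\le m$ is $O(e^{-2cm})$, which decreases faster than the radii. By induction, all the compositions are defined on one small ball around $Y_i$. Intermediate steps cost a factor $e^{o(m)}$.

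We thus obtain, on a ball around $Y_0$, branches $\varphi_k$ with $\varphi_k(Y_0)=Y_k$ and Lipschitz constants at most $C\theta^k$. Here $\theta=e^{-c/N}$ and $C$ is random. If $U\ni Y_0$ has small diameter $\delta$, then $\operatorname{diam}\varphi_k(U)<\theta^k$ for all $k$, and
$$\sum_{k\ge1}\operatorname{osc}_{\varphi_k(U)}\log j\le\sum_{k\geq1}a(Y_k)^p(C\delta\theta^{k-1})^\alpha\le\eta.\qquad■$$

Fix this $\theta$. We replace the Jacobian of $\varphi\in\Gamma_k$ by the constant
$$c(\varphi)=\prod_{i=1}^k\inf_{\varphi_i(U)}j,\qquad\text{so that}\qquad e^{-\eta}J\varphi\le c(\varphi)\le J\varphi,$$
and define on $U$
$$L_kv=\sum_{\varphi\in\Gamma_k}c(\varphi)\,v\circ\varphi .$$
Each element of $\Gamma_{k+1}$ extends an element of $\Gamma_k$. Therefore
$$L_0v=v,\qquad L_kLv\ge L_{k+1}v\quad\text{for }v\ge0.\tag{2.2}$$
The sets $\varphi(U)$, $\varphi\in\Gamma_k$, are disjoint and have diameter less than $\theta^k$. Also $c(\varphi)\le\lambda(\varphi U)/\lambda(U)$. It follows that
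$$\int_U|L_kv|\,d\lambda\le\lambda(|v|),\qquad\sup_U|L_kv|\le\frac{\lambda(M)}{\lambda(U)}\sup|v|,\tag{2.3}$$
$$\operatorname{osc}_UL_kv\le\frac1{\lambda(U)}\int\operatorname{osc}_{B(z,\theta^k)}v\;d\lambda(z).\tag{2.4}$$

**Lemma 2.2** *Almost everywhere on $U$, $L_kf$ decreases to a constant $q=q(U,\eta)$, and $q\le f$. For $\mu$-almost every $z$ and every $\varepsilon>0$, there are $U\ni z$ and $\eta>0$ with $q(U,\eta)\ge f(z)-\varepsilon$.*

**Proof.** Monotonicity follows from (2.2) and $Lf=f$. If $F$ is continuous, (2.4) gives $\operatorname{osc}_UL_kF\to0$. By (2.3), the distance in $L^1(U)$ from $\lim L_kf$ to the constants is then at most $\lambda(|f-F|)$. This can be made arbitrarily small, so the limit is constant.

For Borel $A\subset U$,
$$\mathbb P(Y_0\in A,\ E(U,\eta))\le\sum_{\varphi\in\Gamma_k}\mu(\varphi A)\le e^\eta\int_AL_kf\,d\lambda .$$
Hence $f(z)\,\mathbb P(E(U,\eta)\mid Y_0=z)\le e^\eta q(U,\eta)$ for almost every $z\in U$. Take $\eta$ rational and $U$ in a countable base. By lemma 2.1, for $\mu$-almost every $z$ the conditional probability tends to 1 as $U$ shrinks to $z$. Taking $\eta$ small completes the proof. ■

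Fix $(U_0,\eta_0)$ with $q_0=q(U_0,\eta_0)>0$. Let **$O$ be the union of all balls that carry an inverse branch with image in $U_0$.**

**Lemma 2.3** *The set $O$ is open and $\mu(O)=1$. On each compact subset of $O$, $f$ is essentially bounded away from zero. If $d=1$ and $\mathcal D=\emptyset$, then $O$ contains all but finitely many of the points of $\operatorname{supp}\mu$ near which $f$ is essentially bounded.*

**Proof.** Almost surely all $Y_k$ are regular and one of them lies in $U_0$. Hence $Y_0\in O$. If $\psi:V\to U_0$ is a branch, then $f\ge J\psi\cdot f\circ\psi\ge q_0J\psi$ almost everywhere on $V$. This gives the lower bound.

Suppose that $\mathcal D=\emptyset$ and $x=T^kz$ with $z\in U_0$. If $\det D_zT^k\ne0$, then $x\in O$. Otherwise $T^kB(z,\delta)$ has volume $o(\delta^d)$ and $\mu$-measure at least $q_0\lambda(B(z,\delta))$, so $f$ is not essentially bounded near $x$.

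Now let $d=1$. By recurrence, $T^lU_0$ meets $U_0$ for some $l\geq1$. Each set $\bigcup_mT^{i+ml}U_0$ is then connected. Thus $\bigcup_kT^kU_0$ is a finite union of arcs and has full measure. It therefore omits only finitely many points of $\operatorname{supp}\mu$. ■

## 3 Some inequalities

Fix $\beta\in(0,1]$. For bounded Borel functions we use the oscillation norm of Keller [10] and Saussol [21],
$$\|G\|=\sup|G|+\sup_{0<r\le1}r^{-\beta}\int\operatorname{osc}_{B(z,r)}G\;d\lambda(z).$$
We have $\|G^\pm\|\le\|G\|$, and the indicators of balls have uniformly bounded norms. If $F$ is $\beta$-Hölder on a compact set $K$, then $\|F\,\mathbb I_B\|$ is bounded uniformly over the balls $B\subset K$. By (2.4),
$$\operatorname{osc}_UL_kG\le\lambda(U)^{-1}\theta^{\beta k}\|G\|.\tag{3.1}$$

Let $G$ be bounded, vanish outside a compact subset of $O$, and satisfy $\lambda(G)=0$. By lemma 2.3, $g=G/f$ belongs to $L^\infty(\mu)$. For $0<s<1$, put
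$$u_s=\sum_{k\ge0}s^kP^kg,\qquad\text{so that}\qquad u_s=g+sPu_s .$$
Since $\int u_s\,d\mu=0$, the essential infimum and supremum of $u_s$ satisfy $m_-\le0\le m_+$.

**Lemma 3.1** *Let $(U,\eta)$ be arbitrary, $q=q(U,\eta)$ and $A_s=\sum_{k\ge0}s^kL_kG$. Then, almost everywhere on $U$,*
$$(f-q)\,m_-\le fu_s-A_s\le(f-q)\,m_+ .$$

**Proof.** The function $v=f\,(m_+-u_s)$ is nonnegative. Since $Lf=f$, it satisfies
$$v=F+sLv,\qquad F=(1-s)m_+f-G.\tag{3.2}$$
By (2.2), $L_kv\ge L_kF+sL_{k+1}v$. Iterating, and using $L_kf\ge q$ and $m_+\geq0$, we get
$$v\ge\sum_{k\ge0}s^kL_kF\ge q\,m_+-A_s.\tag{3.3}$$
This is the upper bound. The lower bound follows on replacing $G$ by $-G$. ■

We come to the main inequality.

**Theorem 3.1** *For every compact $K\subset O$ there is a constant $C$ with the following property. If $G$ vanishes outside $K$, $\|G\|<\infty$ and $\lambda(G)=0$, then the equation*
$$u-Pu=G/f,\qquad\int u\,d\mu=0$$
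*has a unique solution in $L^\infty(\mu)$, and $\|u\|_\infty\le C\|G\|$. The functions $u_s$, $\frac12\le s<1$, obey the same bound and converge weak-$*$ to $u$ as $s\to1$. In particular, for every $n$,*
$$\Big|\sum_{k=0}^{n-1}L^kG\Big|\le2C\,\|G\|\,f\qquad\text{almost everywhere.}$$

**Proof.** Fix $s\in[\frac12,1)$. The constants $C$ below do not depend on $s$ or $G$. We may assume $u_s\neq0$, so that $m_-<0<m_+$. Let $v=f\,(m_+-u_s)$.

We first show that
$$\operatorname{ess\,inf}_Kv=0.\tag{3.4}$$
Let $0<\varepsilon<(1-s)m_+/2$. The set $\{u_s>m_+-\varepsilon\}$ has positive measure. On it,
$$G/f=u_s-sPu_s\ge(1-s)m_+/2 .$$
So this set lies in $K$, and on it $f\le2\sup|G|/((1-s)m_+)$. There we have $v\le\varepsilon f$. Letting $\varepsilon\to0$ with $s$ fixed proves (3.4).

Next we transfer this information to $U_0$. Cover $K$ by finitely many balls $V$, each carrying a branch $\psi:V\to U_0$. By choosing them slightly smaller than the domains of the branches, we may assume that all intermediate Jacobians $J\psi_i$ are bounded above and away from zero. By (3.2), $v\ge sLv-G$. If $\psi$ has length $l$, we iterate this inequality $l$ times and keep only the preimages along $\psi$:
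$$v\ge s^lJ\psi\cdot v\circ\psi-\sum_{i=0}^{l-1}s^iJ\psi_i\cdot G\circ\psi_i\qquad\text{a.e. on }V,$$
where $\psi_0=\mathrm{id}$. Thus $v\circ\psi\le C(v+\|G\|)$. With (3.4), this gives $\operatorname{ess\,inf}_{U_0}v\le C\|G\|$.

Now apply (3.3) with $(U_0,\eta_0)$:
$$q_0m_+\le\sup_{U_0}A_s+C\|G\| .$$
The same argument for $-G$ gives $-q_0m_-\le-\inf_{U_0}A_s+C\|G\|$. We have no bound on $A_s$ uniform in $s$ at this stage, but the sum of the two inequalities involves only its oscillation. By (3.1),
$$q_0(m_+-m_-)\le\operatorname{osc}_{U_0}A_s+C\|G\|\le C'\|G\| .$$

This bounds $u_s$ uniformly. By (2.1), $P$ is weak-$*$ continuous, so every weak-$*$ limit point of $u_s$ as $s\to1$ solves the equation. The solution is unique because the fixed points of $P$ are constant. Finally, $\sum_{k<n}L^kG=f\,(u-P^nu)$. ■

The following consequence plays the role of Lardjane's inequality [11, theorem 3.1].

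**Corollary 3.1** *Let $f$ be $\beta$-Hölder on a compact set $K\subset O$, and let $W\subset K$ be a ball. There is $C$ such that, for every ball $A\subset K$, every Borel set $B$ and every $n$,*
$$\Big|\sum_{k=0}^{n-1}\Big(\mu(A\cap T^{-k}B)-\mu(A)\,\mu(T^{-k}B\mid W)\Big)\Big|\le C\mu(B).$$

**Proof.** Apply theorem 3.1 to $G=f\,\mathbb I_A-\mu(A)f\,\mathbb I_W/\mu(W)$ and integrate over $B$. ■

We now turn the Poisson equation into an exponential inequality. We use a multiplicative form of the martingale-coboundary decomposition of Gordin [6]. Write $S_ng=\sum_{k<n}g(X_k)$.

**Lemma 3.2** *Consider any probability-preserving system, with $P$ defined by (2.1). Let $|u|\le b$, $g=u-Pu$, $|t|\le1/(8b)$ and $R=(1+tu)/(1+tPu)$. Then*
$$\mathbb E\Big[(1+tPu(X_0))\prod_{k=0}^{n-1}R(X_k)\Big]=1+t\int u\,d\mu,\tag{3.5}$$
*and, with an absolute constant $C$,*
$$|\log R-tg|\le4bt^2|g|,\qquad\big|\log R-tg+t^2(\tfrac12g^2+gPu)\big|\le Cb^2|t|^3|g|.\tag{3.6}$$

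**Proof.** We have $(1+tPu)R=1+tu$ and $P(1+tu)=1+tPu$. By (2.1), the left side of (3.5) is therefore the same for $n$ and $n-1$. For $n=0$ it equals the right side.

Write $R=1+z$ with $z=tg/(1+tPu)$. Since $|g|\le2b$, we have
$$|z|\le\tfrac12,\qquad|z-tg|\le\tfrac87bt^2|g|,\qquad z^2\le\tfrac{128}{49}bt^2|g| .$$
The first bound in (3.6) follows from $|\log(1+z)-z|\le z^2$. The second follows by expanding one order further. ■

Fix a function $w\ge0$ with compact support in $O$, $\|w\|<\infty$ and $\lambda(w)=1$. The random factor of the introduction is
$$\xi_n=\frac1n\sum_{t=0}^{n-1}\frac{w(X_t)}{f(X_t)}.\tag{3.7}$$
The $\xi_n$ are uniformly bounded and have mean 1. They tend to 1 almost surely, by the ergodic theorem. For $G$ vanishing outside a compact subset of $O$, put
$$D_n(G)=\sum_{t=0}^{n-1}\frac{G(X_t)}{f(X_t)}-n\,\xi_n\lambda(G).$$

**Theorem 3.2** *For every compact $K\subset O$ there is $C$ such that, for all nonzero $G$ vanishing outside $K$ with $\|G\|<\infty$, all $n\ge1$ and all $r>0$,*
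$$\mathbb E\,D_n(G)^2\le C\,n\,\|G\|\,\lambda(|G|),\tag{3.8}$$
$$\mathbb P(|D_n(G)|\ge r)\le8\exp\Big(-\frac{r^2}{C\|G\|\,(n\lambda(|G|)+r)}\Big).\tag{3.9}$$

**Proof.** We have $D_n(G)=S_ng$ with $g=(G-\lambda(G)w)/f$, and $\int|g|\,d\mu\le2\lambda(|G|)$. Theorem 3.1, applied on $K\cup\operatorname{supp}w$, gives $g=u-Pu$ with $|u|\le b=C\|G\|$. Hence
$$\mathbb E(S_ng)^2=n\int g^2d\mu+2\sum_{m=1}^{n-1}\int g\,(Pu-P^{m+1}u)\,d\mu\le6nb\int|g|\,d\mu,$$
which is (3.8).

For (3.9), suppose first that $G\ge0$. Then
$$|g|\le g+2\lambda(G)w/f\le g+C\lambda(G).\tag{3.10}$$
By lemma 3.2, $\mathbb E\exp(tS_ng-4bt^2S_n|g|)\le2$ for $|t|\le1/(8b)$. With (3.10), this gives
$$\mathbb E\exp\big((t-4bt^2)S_ng\big)\le2\exp(Cbt^2n\lambda(G)).$$
Every $\tau$ with $|\tau|\le1/(16b)$ can be written as $t-4bt^2$ with $|t|\le2|\tau|$. Therefore
$$\mathbb E\exp(\tau S_ng)\le2\exp(Cb\tau^2n\lambda(G)),\qquad|\tau|\le1/(16b).\tag{3.11}$$
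Apply Markov's inequality with $\tau=\pm r/(C'b(n\lambda(G)+r))$ and $C'$ large. This proves (3.9) with 4 in place of 8. For general $G$, apply the result to $G^+$ and $G^-$ with $r/2$. ■

By (3.8), another choice of $w$ changes $\xi_n$ by $O(n^{-1/2})$ in $L^2$. For an $r$-adic map of the circle, $O=M$ and we may take $w=1$, so that $\xi_n=1$. Since increasing conjugacies preserve intervals, (3.8) then gives the variance bound of [11], up to the constant.

To identify the limit variance, we need to know that correlations are negligible for small windows. Let $O_\beta$ be the open set of points of $O$ near which $f$ has a $\beta$-Hölder version. We always use that version there. For $x\in O_\beta$ and small $h$, put
$$B_h=B(x,h),\qquad G_h=f\,\mathbb I_{B_h}-\mu(B_h)w,\qquad g_h=G_h/f .$$
Let $u_h$ be the solution associated with $G_h$ by theorem 3.1. Both $\|G_h\|$ and $\|u_h\|_\infty$ are bounded as $h\to0$.

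**Lemma 3.3** *For almost every $x\in O_\beta$, $\displaystyle\int|g_h\,Pu_h|\,d\mu=o(h^d)$ as $h\to0$.*

**Proof.** Call $z$ *typical* if it is a Lebesgue point of $f$ and satisfies the last assertion of lemma 2.2. Almost every $x\in O_\beta$ is typical and has a forward trajectory of regular points. Almost every $x$ is also nonperiodic, since $\mu$ is ergodic and has no atom. Fix $x$ with these properties.

Since $g_h\to0$ in $L^1(\mu)$, every weak-$*$ limit point of $u_h$ is a centred fixed point of $P$. Thus $u_h$ and $Pu_h$ tend to 0 weak-$*$.

Let $z$ be typical and $\varepsilon>0$. Choose $U\ni z$ and $\eta$ with $q=q(U,\eta)\ge f(z)-\varepsilon$. On every sufficiently small ball $V$ centred at $z$, the mean of $f-q$ is at most $2\varepsilon$. By (3.1), there is $m$ such that $\sum_{k>m}\operatorname{osc}_UL_kG_h\le\varepsilon$ for all small $h$.

Apply lemma 3.1 to $G_h$, and replace $\sum_{k>m}s^kL_kG_h$ by its value at $z$, with an error of at most $\varepsilon$. Integration over $U$ shows that this value is bounded as $s\to1$. We may therefore pass to the weak limit along a subsequence. Since $fu_h-G_h=fPu_h$, we obtain a constant $a_h$ such that
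$$\Big|fPu_h-\sum_{k=1}^mL_kG_h-a_h\Big|\le C(f-q)+\varepsilon\qquad\text{a.e. on }U.\tag{3.12}$$
The constant $C$ comes from theorem 3.1 and does not depend on $z$, $\varepsilon$ or $U$.

By (2.3), the finite sum in (3.12) tends to 0 in $L^1(U)$. Averaging over $V$ and using the weak-$*$ convergence of $Pu_h$, we find $\limsup_h|a_h|\le C\varepsilon$. Returning to (3.12),
$$\limsup_{h\to0}\int_V|Pu_h|\,d\mu\le C\varepsilon\lambda(V).$$
This holds for all small balls centred at $z$. By Lebesgue differentiation, every weak-$*$ limit point of $|Pu_h|$ vanishes $\mu$-almost everywhere. Hence
$$\int|Pu_h|\,d\mu\to0.\tag{3.13}$$

Now take $z=x$. For small $h$ we have $B_h\cap T^kB_h=\emptyset$ for $1\le k\le m$. So the term $f\,\mathbb I_{B_h}$ does not contribute to $L_kG_h$ on $B_h$. By (2.3), the finite sum in (3.12) is then uniformly $O(\mu(B_h))$ on $B_h$. Averaging (3.12) over $B_h$ gives
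$$\limsup_{h\to0}\frac1{\lambda(B_h)}\int_{B_h}|Pu_h|\,d\mu\le C\varepsilon .$$
Since $\varepsilon$ is arbitrary and $|g_h|\le\mathbb I_{B_h}+C\mu(B_h)$, this and (3.13) prove the lemma. ■

## 4 Invariant density estimation

Let $f_n$ be the estimator (1.1) and $\xi_n$ the factor (3.7). If $B=B(x,h)$ has its closure in $O$, then
$$f_n(x)-\xi_nf(x)=\frac{D_n(f\,\mathbb I_B)}{n\lambda(B)}+\xi_n\big(\mathbb Ef_n(x)-f(x)\big).\tag{4.1}$$
The bias depends only on the marginal law. Where $f$ is $C^2$, Taylor's formula in normal coordinates gives, locally uniformly,
$$\mathbb Ef_n(x)-f(x)=\frac{\Delta f(x)}{2d+4}\,h^2+o(h^2).\tag{4.2}$$

**Theorem 4.1** *Let $(M,\mu,T)\in\mathcal E$, and let $K\subset O$ be a compact set near which $f$ is $C^2$.*

*(i) There are $C$ and $h_0>0$ such that, for all $x\in K$, $n\ge1$ and $h\le h_0$,*
$$\mathbb E\big(f_n(x)-\xi_nf(x)\big)^2\le C\Big(h^4+\frac1{nh^d}\Big).$$
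*For $h_n=cn^{-1/(d+4)}$, the bound is $O(n^{-4/(d+4)})$.*

*(ii) If $h_n=c(\log n/n)^{1/(d+4)}$, then almost surely*
$$\sup_{x\in K}|f_n(x)-\xi_nf(x)|=O\big((\log n/n)^{2/(d+4)}\big).$$

**Proof.** For the balls $B$ contained in a small compact neighbourhood of $K$, we have $\|f\,\mathbb I_B\|\le C$ and $\mu(B)\le C\lambda(B)$. Part (i) follows from (4.1), (4.2), (3.8) and the boundedness of $\xi_n$.

For (ii), take a $1/n$-net of $K$ with $O(n^d)$ points, and consider the balls of radii $h_n\pm1/n$ centred on it. Put $r_n=A(nh_n^d\log n)^{1/2}$. For large $n$ we have $nh_n^d\ge\log n$, so (3.9) gives, for each of these balls,
$$\mathbb P(|D_n(f\,\mathbb I_B)|\ge r_n)\le8n^{-A^2/(C(1+A))}.$$
Choose $A$ large. By the Borel-Cantelli lemma, almost surely all these variables are smaller than $r_n$ in absolute value for large $n$.

Each $B(x,h_n)$ with $x\in K$ lies between two of these balls, $B^-\subset B^+$, and $n\mu(B^+\setminus B^-)\le C$. Hence $|D_n(f\,\mathbb I_{B(x,h_n)})|\le r_n+C$. We conclude with (4.1) and (4.2). ■

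For a $C^{1+\alpha}$ interval or circle map, lemma 2.3 shows that the restriction to $O$ removes only finitely many of the points of $\operatorname{supp}\mu$ near which $f$ is $C^2$. Outside the support, $f_n(x)=f(x)=0$ for small $h$. This proves the one-dimensional statement of the introduction.

The same inequality adapts to other degrees of smoothness. On a flat torus, apply (3.8) to $G=f\,\Phi((x-\cdot)/h)$, where $\Phi$ is a compactly supported Lipschitz kernel of sufficiently high order. This gives the quadratic rate $n^{-2\sigma/(2\sigma+d)}$ for the difference between the corresponding estimator and $\xi_nf(x)$, at points of $O$ near which $f$ is $C^\sigma$, $\sigma\ge\beta$.

Critical points may instead make $f$ unbounded on every neighbourhood of $x$. The next statement allows this.

**Proposition 4.1** *Let $x\in O$. Suppose that some $C^2$ function $F$ with $F(x)=f(x)$ satisfies $\int_{B(x,h)}|f-F|\,d\lambda=O(h^{d+2})$. Then, for $h_n=cn^{-1/(d+4)}$,*
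$$\mathbb E|f_n(x)-\xi_nf(x)|=O(n^{-2/(d+4)}).$$

**Proof.** With $B=B(x,h_n)$, write
$$S_n\mathbb I_B=n\xi_n\lambda(F\,\mathbb I_B)+D_n(F\,\mathbb I_B)+S_n\big((1-F/f)\mathbb I_B\big),$$
and divide by $n\lambda(B)$. The first term becomes $\xi_nf(x)+O(h_n^2)$. The second is $O((nh_n^d)^{-1/2})$ in $L^2$, by (3.8). The third has $L^1$ norm at most $\lambda(B)^{-1}\int_B|f-F|\,d\lambda=O(h_n^2)$. ■

We next show that the constants also agree with those of the independent case. Let $v_d$ be the volume of the Euclidean unit ball.

**Theorem 4.2** *Let $(M,\mu,T)\in\mathcal E$. For almost every $x\in O_\beta$, the conditions $h_n\to0$ and $nh_n^d\to\infty$ imply*
$$\sqrt{nv_dh_n^d}\,\big(f_n(x)-\xi_n\mathbb Ef_n(x)\big)\longrightarrow\mathcal N(0,f(x))$$
*in law, with convergence of all moments. If in addition $f$ is $C^2$ near $x$ and $h_n=cn^{-1/(d+4)}$, then*
$$n^{4/(d+4)}\,\mathbb E\big(f_n(x)-\xi_nf(x)\big)^2\longrightarrow\frac{f(x)}{v_dc^d}+c^4\Big(\frac{\Delta f(x)}{2d+4}\Big)^2 .$$

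**Proof.** Take $x$ as in lemma 3.3, and write $B,g,u$ for $B_{h_n},g_{h_n},u_{h_n}$. By lemma 2.3, $f(x)>0$. Hence $\sigma_n^2=n\mu(B)\to\infty$. Put $Z_n=S_ng/\sigma_n$. By (3.11),
$$\limsup_n\mathbb Ee^{a|Z_n|}<\infty\qquad\text{for every }a>0.\tag{4.3}$$

Fix $\tau\in\mathbb R$, and let $Q_n$ be the variable inside the expectation in (3.5), for $t=\tau/\sigma_n$. Then $\mathbb EQ_n\to1$. By (3.6),
$$\log Q_n=\tau Z_n-\frac{\tau^2}{2\sigma_n^2}S_n(g^2)-\frac{\tau^2}{\sigma_n^2}S_n(gPu)+O\big(\sigma_n^{-1}+\sigma_n^{-3}S_n|g|\big).$$
The remainder tends to 0 in $L^1$, because $\mathbb ES_n|g|\le2\sigma_n^2$. So does the term containing $gPu$, by lemma 3.3.

Write $g=\mathbb I_B-\delta$ with $\delta=\mu(B)w/f$. Then $g^2=g+\delta+\delta^2-2\delta\,\mathbb I_B$. Thus $\sigma_n^{-2}S_n(g^2)$ equals $Z_n/\sigma_n+\xi_n$ up to an error of $L^1$ norm $O(\mu(B))$, and it tends to 1 in probability. Consequently
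$$\log Q_n-\tau Z_n\to-\tau^2/2\qquad\text{in probability.}$$

By (3.6) and (3.10), $Q_n\le Ce^{C|Z_n|}$. So (4.3) makes $(Q_n)$ uniformly integrable and $(Z_n)$ tight. Every limit in law $Z$ of a subsequence therefore satisfies $\mathbb Ee^{\tau Z-\tau^2/2}=1$ for all $\tau$, and is standard normal. Convergence of moments follows from (4.3). The first assertion follows, since
$$f_n(x)-\xi_n\mathbb Ef_n(x)=\frac{\sigma_nZ_n}{n\lambda(B)} .$$

For the second, square (4.1) and use (4.2). We have $\xi_n\to1$ in $L^2$. The cross term is negligible because $\mathbb E[Z_n\xi_n]=\mathbb E[Z_n(\xi_n-1)]\to0$. ■

The factor $\xi_n$ has a simple meaning. Fix a ball $W$ whose closure lies in $O_\beta$, and choose
$$w=f\,\mathbb I_W/\mu(W).\tag{4.4}$$
Then $\xi_n=\mu_n(W)/\mu(W)$, where $\mu_n(W)$ is the proportion of the first $n$ states that lie in $W$. This tells us exactly when the rate of [11] holds without correction.

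**Corollary 4.1** *Let $f$ be $C^2$ near $x\in O$, and let $h_n=cn^{-1/(d+4)}$. Then*
$$\|f_n(x)-f(x)\|_{L^2}=f(x)\,\|\xi_n-1\|_{L^2}+O(n^{-2/(d+4)}).$$
*In particular, $\mathbb E(f_n(x)-f(x))^2=O(n^{-4/(d+4)})$ if and only if $\operatorname{Var}\mu_n(W)=O(n^{-4/(d+4)})$.*

**Proof.** The first assertion follows from theorem 4.1(i) and the triangle inequality. For the second, use (4.4) and $f(x)>0$. ■

Consider for instance the intermittent map of [13]. It equals $x(1+2^\gamma x^\gamma)$ on $[0,\frac12]$ and $2x-1$ on $(\frac12,1]$, with $0<\gamma<1$. It belongs to $\mathcal E$, and $O\supset(0,1)$ because its branches are full. Take $w$ Lipschitz with compact support in $(0,1)$. Then $w/f$ is Lipschitz, vanishes near 0 and has nonzero mean.

By [7, corollary 1.5], the autocovariance of such a function at lag $k$ is asymptotic to a positive multiple of $k^{1-1/\gamma}$. So $\operatorname{Var}\xi_n$ has exact order $n^{1-1/\gamma}$ for $\gamma>\frac12$, and is $O(\log n/n)$ otherwise. At points of $(0,1)$ near which $f$ is $C^2$, the uncorrected estimator with $h_n=cn^{-1/5}$ thus has the rate $n^{-4/5}$ if and only if $\gamma\le\frac59$. This range extends beyond that of summable correlations, $\gamma<\frac12$. Theorem 4.1 holds for every $\gamma<1$.

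Over the whole class, the uncorrected estimator has no rate at all.

**Proposition 4.2** *For every positive sequence $\varepsilon_n\to0$, there is an interval map in $\mathcal E$ with countably many affine branches and the following properties. The interval $(\frac12,1)$ lies in $O$, and $f$ is constant on it. For all $x\in(\frac12,1)$ and all bandwidths $h_n\to0$, we have $\mathbb E(f_n(x)-f(x))^2\ge\varepsilon_n$ for large $n$.*

**Proof.** We realize a renewal chain as an interval map. Take $p_k>0$, $k\ge1$, with $\sum p_k=1$ and $m=\sum kp_k<\infty$. Then $H=\sum p_k\log(1/p_k)$ is finite. Put $\Lambda_k=[2^{-k},2^{1-k})$, and cut $\Lambda_1$ into consecutive intervals $I_k$ of lengths $p_k/2$. Let $Ty=2y$ for $y<\frac12$, and let $T$ map $I_k$ affinely onto $\Lambda_k$.

The probability that is uniform on each $\Lambda_k$, with mass $m^{-1}\sum_{i\ge k}p_i$, is invariant. The first return map to $\Lambda_1$ has full affine branches. Hence the system is ergodic, its Lyapunov exponent is $H/m>0$, and $(\frac12,1)\subset O$. Let $\mathcal D$ consist of 1 and the endpoints of the $I_k$. Condition (E1) holds because $H<\infty$ and $|T'|\le1/p_k$ on $I_k$.

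If $X_0<2^{-n}$, the first $n$ states all lie below $\frac12$, and then $f_n(x)=0$ once $h_n<x-\frac12$. Since $f(x)=2/m$,
$$\mathbb E(f_n(x)-f(x))^2\ge\frac4{m^3}\sum_{k>n}(k-n)p_k .$$
Choose $n_1<n_2<\cdots$ such that $\varepsilon_n\le4^{-l}$ for $n\ge n_l$. We can choose $(p_k)$ with finite mean and with $p_{2n_{l+1}}\ge c\,2^{-l}/n_{l+1}$ for some $c>0$. For $n_l\le n<n_{l+1}$, the sum above is at least $c\,2^{-l}$, and the claim follows. ■

The factor disappears when time is counted in visits to $W$. Let $T_W$ be the first return map to $W$, which is ergodic for $\mu_W=\mu(\cdot\mid W)$. Let $\tilde f_n$ be the estimator (1.1) computed from $n$ successive states of $(W,\mu_W,T_W)$.

**Theorem 4.3** *Let $(M,\mu,T)\in\mathcal E$, and let $W$ be a ball whose closure lies in $O_\beta$. For points and compact subsets of $W$, theorems 4.1 and 4.2 hold, under their respective hypotheses, with $f_n$, $f$ and $\xi_n$ replaced by $\tilde f_n$, $f/\mu(W)$ and $1$. In particular, if $f$ is $C^2$ near $x\in W$ and $h_n=cn^{-1/(d+4)}$, then*
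$$\mathbb E\Big(\tilde f_n(x)-\frac{f(x)}{\mu(W)}\Big)^2=O(n^{-4/(d+4)}).$$

**Proof.** Use the choice (4.4). For a ball $B\subset W$, the function $g=\mathbb I_B-\mu_W(B)\mathbb I_W$ vanishes outside $W$. So the solution $u$ of theorem 3.1 satisfies $u=Pu$ outside $W$. With $P_0v=P(\mathbb I_{M\setminus W}v)$, this gives $Pu=P(\mathbb I_Wu)+P_0Pu$, and therefore
$$Pu=\sum_{k=0}^{l-1}P_0^kP(\mathbb I_Wu)+P_0^lPu .$$
The last term has $L^1(\mu)$ norm at most $\|u\|_\infty\,\mathbb P(X_0,\dots,X_{l-1}\notin W)$, which tends to 0.

Decomposing according to the return time shows that, on $W$, the infinite series equals $P_Wu$, where $P_W$ is the operator (2.1) of the first return system. Thus
$$P_Wu=Pu,\qquad u-P_Wu=\mathbb I_B-\mu_W(B)\qquad\text{on }W.$$
The uniform bound on $u$ and the conclusion of lemma 3.3 consequently hold for the first return system. Lemma 3.2 holds for any system. The proofs of (3.8), (3.9) and (3.11) for these observables, and of theorems 4.1 and 4.2, now apply with $\mu_W$ in place of $\mu$ and the constant 1 in place of $w/f$. ■

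These results can be read on a single trajectory. Since $f>0$ almost everywhere on $O$, theorem 4.1(ii) holds for Lebesgue-almost every initial state in $O$. On the compact sets of that theorem, the plotted estimate is a multiple of the true density, up to the error expected from independent data. Two long records of the same system may disagree on the height of the curve, because they contain different amounts of time spent elsewhere. They agree on its shape at the i.i.d. speed, however slowly the system mixes.
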